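# Sharp Rates for Gaussian Mixture Variational Inference on Multivariate Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with a mixture of $k$ Gaussians is a standard way to improve on a single Gaussian, but how much accuracy it gains on a multivariate posterior has been an open question. We study it for regular posteriors in fixed dimension $d\ge2$ as the sample size $n$ grows. First, we compute the limit of $n$ times the optimal Kullback–Leibler (KL) divergence for every $k$. Mixtures beat the Gaussian rate exactly when $k$ exceeds the slice rank of the cubic term of the log-posterior. Second, if that cubic is nonsingular, no mixture with $k\le d$ components has total variation error of smaller order than $n^{-k/(k+1)}$. This rate is attained when the cubic has a linear factor. It is therefore the exact rate for linear regression with unknown variance and for logistic regression with Gaussian design and a nonzero true parameter. Third, for generic posteriors the error lies between $n^{-1}$ and $n^{-1+d/k}$ whenever $2d\le k\le d^2/12$. The lower bounds allow arbitrary weights, means and covariances.

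## 1 Introduction

Gaussian mixture variational inference (VI) replaces an intractable posterior by the closest mixture of $k$ Gaussians in KL divergence. Mixture families go back to Jaakkola and Jordan [7]. They underlie nonparametric VI [3], boosting VI [4] and methods based on Wasserstein gradient flows [11]. Their appeal is that they can represent skewness while remaining easy to sample and integrate. Since every component adds cost, one would like to know how much accuracy each one buys.

The case $k=1$ is well understood. Katsevich and Rigollet [10] showed that Gaussian VI has total variation (TV) error $O(d/\sqrt n)$ and identified the leading error term as a cubic Hermite polynomial. Durante, Pozza and Szabo [2, 16] reduced the error to order $1/n$, up to logarithms, by multiplying a symmetric approximation by a skewing factor. Their approximations are not Gaussian mixtures.

Much less is known for $k\ge2$. The gain in KL divergence over one component is at most $\log k$ [7], which is uninformative once that divergence tends to zero. Huix et al. [6] noted the absence of approximation guarantees for mixtures and proved a bound $O(\log k/k)$ for a fixed target that is itself a continuous Gaussian mixture. Ma, Wu and Yang [13] determined how many components are needed to approximate such targets on the line. These results do not determine the rate in $n$ achieved by a given number of components. To our knowledge, it was not even known when $k$ components improve the rate for a multivariate posterior.

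**Problem setting:** Fix $d\ge2$ and let $\pi_n(\theta)\propto\exp(-n\Phi_n(\theta))$ be a density on $\mathbb R^d$. Suppose that $\Phi_n$ has a minimizer $\hat\theta_n$ with Hessian $J_n\succ0$, and write

$$
w_n(z):=\Phi_n(\hat\theta_n+J_n^{-1/2}z)-\Phi_n(\hat\theta_n)=\tfrac12|z|^2-C_n(z)-D_n(z)+O(|z|^5),
$$

where $C_n$ is a cubic form and $D_n$ a quartic form. We assume the following throughout, for all large $n$.

- **(A1)** For constants $A_0,\delta_0>0$, the derivatives of $w_n$ up to order five are bounded by $A_0$ on $\{|z|\le\delta_0\}$, and $w_n(z)\le A_0e^{A_0|z|^2}$ on $\mathbb R^d$.
- **(A2)** For each $\delta>0$ there is $c>0$ such that eventually $\int_{|z|>\delta}e^{-nw_n(z)}dz\le e^{-cn}$.
- **(A3)** There is a cubic form $C\ne0$ with $C_n-C=O(n^{-1/2}\log n)$ coefficientwise.

The *slice rank* $s$ of $C$ is the least number of terms in a representation $C=\sum_{i=1}^sL_iQ_i$ with real linear forms $L_i$ and quadratic forms $Q_i$. This is the real version of the q-rank of [1]. Equivalently, $s$ is the least codimension of a subspace on which $C$ vanishes. We call $C$ *nonsingular* if $\nabla C(u)\neq0$ for all real $u\ne0$, which holds for almost every cubic. We call the posterior a *funnel* if $C$ is nonsingular and $s=1$, after the example of Neal [14].

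**Variational approximation.** Let $\mathcal G_k$ be the set of mixtures of at most $k$ nondegenerate Gaussians on $\mathbb R^d$. We study

$$
\mathrm{KL}_n(k):=\inf_{q\in\mathcal G_k}\mathrm{KL}(q\|\pi_n),\qquad \mathrm{TV}_n(k):=\inf_{q\in\mathcal G_k}\mathrm{TV}(q,\pi_n).
$$

Pinsker's inequality gives $2\,\mathrm{TV}_n(k)^2\le\mathrm{KL}_n(k)$. We therefore prove upper bounds on rates in KL and lower bounds in TV.

**Challenges of the multivariate problem:** Three features make the analysis difficult.

**(i)** The posterior tends to one Gaussian, which is a singular point of $\mathcal G_k$. By the heat equation, spreading the means can be offset to high order by shrinking the covariances. A first-order expansion in the parameters misses this effect.

**(ii)** The best mixtures use different scales in different directions. In our construction the means spread at order $n^{-1/(2k+2)}$ along one direction, while the covariances differ from each other at order $n^{-k/(2k+2)}$.

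**(iii)** The family $\mathcal G_k$ is not compact. A distant component with a tiny weight can alter high moments at almost no cost in TV, and a lower bound must account for such components.

**Main contributions:** Our results are as follows (see Table 1).

**1. Leading order.** For every $k$, we show that $n\,\mathrm{KL}_n(k)$ converges to half the squared norm of the smallest restriction of $C$ to a subspace of codimension at most $k-1$. The Gaussian rate persists exactly up to $k=s$.

**2. Exact rates beyond the leading order.** For nonsingular $C$ and $k\le d$, we prove $\mathrm{TV}_n(k)\gtrsim n^{-k/(k+1)}$. An explicit mixture attains this rate for every funnel. Funnels include the logistic regression posterior that serves as the main example in [10], whenever the true parameter is nonzero.

**3. Many components.** Order $d^2$ components always give TV error $O(1/n)$. For generic posteriors, order $d^2$ components are necessary to do better.

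| Posterior | Number of components | $\mathrm{TV}_n(k)$ |
|---|---|---|
| any | $k\le s$ | $\asymp n^{-1/2}$ |
| any | $k\ge s+1$ | $\lesssim n^{-2/3}$ |
| any | $k\ge rs$, $r\ge2$ | $\lesssim n^{-r/(r+1)}$ |
| nonsingular cubic | $k\le d$ | $\gtrsim n^{-k/(k+1)}$ |
| **funnel** | $k\le d$ | $\asymp n^{-k/(k+1)}$ |
| generic quartic term | $k<1+d(d+3)/12$ | $\gtrsim n^{-1}$ |
| any | $k\ge 3d(d+2)$ | $\lesssim n^{-1}$ |

*Table 1: Accuracy of the best $k$-component mixture, where $s$ is the slice rank of $C$. The squares of these bounds hold for $\mathrm{KL}_n(k)$.*

**Practical implication:** For a funnel in any fixed dimension, a second component improves the TV rate from $n^{-1/2}$ to $n^{-2/3}$, provided the two covariances are allowed to differ. Further components give diminishing gains in the exponent. For a generic posterior, no rate improvement occurs until $k$ is close to $d$. When $C$ is nonsingular and $k\le d$, mixtures remain polynomially less accurate than the skewed approximations of [2, 16].

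**Organization:** Section 2 reduces the problem to statements about cumulants and power series, and gives examples. Section 3 contains the theorems and a proof sketch. Section 4 lists what remains open. Complete proofs are in Appendices A and B.

**Notation:** We put $\eta=n^{-1/2}$ and write $\phi$ for the standard Gaussian density. The letter $A$ denotes constants that may change from line to line. These, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $n$ or on the mixture. The orthogonal projection onto a subspace $U$ is $\Pi_U$. For a power series $F=\sum_\alpha F_\alpha t^\alpha$, set

$$
\|F\|^2:=\sum_\alpha\alpha!\,|F_\alpha|^2,\qquad \mathsf HF:=\sum_\alpha F_\alpha\,\mathrm{He}_\alpha,
$$

where $\mathrm{He}_\alpha$ are the probabilists' Hermite polynomials. Then $\|\mathsf HF\|_{L^2(\phi)}=\|F\|$. On polynomials, $\mathsf H=e^{-\Delta/2}$, so $\mathsf H$ commutes with rotations.

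## 2 Background

Both $\mathrm{KL}_n(k)$ and $\mathrm{TV}_n(k)$ are invariant under affine changes of variable. Define $\nu_n\in\mathbb R^d$ by $\nu_n^\top x=\frac12\Delta C_n(x)$. From now on, $\pi_n$ denotes the density of

$$
x=\sqrt n\,J_n^{1/2}(\theta-\hat\theta_n)-\eta\nu_n .
$$

We start with a form of the classical Laplace expansion.

**Proposition 1 (Posterior expansion).** *Let $\Omega_n=\{|x|\le\log n\}$ and $R_n=\nu_n^\top\nabla C_n+\frac12(\mathsf HC_n)^2$. There are bounded constants $c_n$ such that, uniformly on $\Omega_n$,*

$$
\frac{\pi_n}{\phi}=1+\eta\,\mathsf HC_n+\eta^2(D_n+R_n+c_n)+O\big(\eta^3(1+|x|^9)\big).\tag{1}
$$

*Moreover, $\pi_n(\Omega_n^c)=O(n^{-3})$, and $\log(1/\pi_n(x))\le Ane^{A|x|^2/n}$ on $\mathbb R^d$.*

Closeness in TV does not imply closeness of moments. It does after a Gaussian tilt, and $\mathcal G_k$ is closed under this operation. For a density $q$, let $\tilde q$ be the density proportional to $e^{-|x|^2/2}q(x)$, and let $\kappa_r(\tilde q)$ be its $r$-th cumulant tensor.

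**Proposition 2 (From total variation to cumulants).** *There is a polynomial map $\Psi$ from cubic forms to quartic forms with the following property. For each $R\ge4$ there are $A,\varepsilon_0>0$ such that, for large $n$, every density $q$ with $\varepsilon:=\mathrm{TV}(q,\pi_n)\le\varepsilon_0$ satisfies*

$$
\Big|\kappa_3(\tilde q)-\frac\eta8\nabla^3C_n\Big|+\sum_{r=4}^R|\kappa_r(\tilde q)|\le A(\varepsilon+\eta^2),\tag{2}
$$

$$
\Big|\kappa_4(\tilde q)-\frac{\eta^2}{16}\nabla^4\big(D_n+\Psi(C_n)\big)\Big|\le A(\varepsilon+\eta^3).\tag{3}
$$

For upper bounds, it is enough to verify an identity between power series.

**Proposition 3 (From power series to KL divergence).** *Let $p_1,\dots,p_k$ be probability weights. Let $f_j(\tau,t)=a_j(\tau)^\top t+\frac12t^\top B_j(\tau)t$, where the vectors $a_j$ and symmetric matrices $B_j$ are real polynomials in $\tau$ that vanish at $\tau=0$. Suppose that, as a power series in $\tau$,*

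$$
\sum_{j=1}^kp_je^{f_j(\tau,t)}=1+\tau^mG(t)+O(\tau^N),\tag{4}
$$

*where $G$ is a cubic form and $N>m\ge1$. Put $\tau=\eta^{1/m}$ and $q_n=\sum_jp_j\,\mathcal N(a_j(\tau),I+B_j(\tau))$. Then*

$$
\sqrt{2\,\mathrm{KL}(q_n\|\pi_n)}\le(1+o(1))\,\eta\,\|G-C_n\|+O(\eta^{N/m}+\eta^2).
$$

*This remains true if $f_j$ and $G$ depend on $n$, with bounded degrees and coefficients.*

Two standard Bayesian models give funnels.

**Proposition 4 (Examples).** *In each of the following models, (A1)–(A3) hold and, after a rotation,*

$$
C(t)=t_1\big(\alpha t_1^2+\beta(t_2^2+\dots+t_d^2)\big)\quad\text{with }\alpha,\beta>0 .
$$

*(a) Gaussian linear regression with $d-1$ coefficients and unknown noise level $\sigma$, parametrized by $\log\sigma$ and the coefficients, with a flat prior. Here the design is any full-rank design and the residual is nonzero.*

*(b) Well-specified logistic regression with i.i.d. $\mathcal N(0,I_d)$ covariates, a nonzero true parameter and a Gaussian prior. Here the statement holds almost surely.*

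This cubic has a linear factor, and it is nonsingular because $\partial_1C$ is positive definite. Propositions 1–4 are proved in Appendix B.

## 3 Convergence Rate of the Variational Approximation

We first determine when mixtures improve on one Gaussian. We then find the size of the improvement, and finally consider larger numbers of components.

### 3.1 Leading Order

**Theorem 1.** *For every $k\ge1$,*

$$
\lim_{n\to\infty}n\,\mathrm{KL}_n(k)=\frac12\min_{\dim U=\max\{d-k+1,\,0\}}\|C\circ\Pi_U\|^2 .\tag{5}
$$

*If $k\le s$, the limit is positive and $\mathrm{TV}_n(k)\asymp n^{-1/2}$. If $k\ge s+1$, then $\mathrm{KL}_n(k)\lesssim n^{-4/3}$.*

The proof is in Appendix A.1. In words, each extra component removes all the skewness that involves one more direction.

For almost every cubic, $d-\sqrt{6d}<s\le d-1$. The upper bound holds because an odd continuous function has a zero on the sphere. For the lower bound, vanishing on a given $e$-dimensional subspace imposes $\binom{e+2}3$ linear conditions, while these subspaces form a manifold of dimension $e(d-e)$. The first number is larger when $e\ge\sqrt{6d}$.

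### 3.2 Beyond the Leading Order

The next order depends on how far apart the means of a mixture can be while the mixture stays close to a Gaussian. Define polynomials $h_r$ by

$$
e^{at+bt^2/2}=\sum_{r\ge0}h_r(a,b)\,\frac{t^r}{r!}.
$$

Ho and Nguyen [5] showed that estimation rates in over-fitted Gaussian mixtures are governed by the solvability of the system

$$
\sum_{j=1}^kp_j\,h_r(a_j,b_j)=0,\qquad r=1,\dots,R,\qquad p_j>0.\tag{6}
$$

They conjectured that nontrivial solutions cease to exist exactly at $R=2k$, and Zhang and Zhang [19] recently proved this. We need a quantitative version that is homogeneous and holds with no restriction on weights or parameters.

**Lemma 1.** *For each $k\ge2$ there is $A_k<\infty$ such that every univariate mixture $\sum_{j=1}^kp_j\,\mathcal N(\mu_j,\sigma_j^2)$, with mean $\bar\mu$ and cumulants $\kappa_r$, satisfies*

$$
\sum_{j=1}^kp_j(\mu_j-\bar\mu)^2\le A_k\max_{3\le r\le2k}|\kappa_r|^{2/r}.
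$$

Lemma 1 is proved in Appendix B.5. It gives the lower bound in our main result.

**Theorem 2.**

*(a) For every integer $r\ge2$, $\ \mathrm{KL}_n(rs)\lesssim n^{-2r/(r+1)}$.*

*(b) If $C$ is nonsingular and $k\le d$, then $\mathrm{TV}_n(k)\gtrsim n^{-k/(k+1)}$. If the components must also share one covariance matrix, the TV error is $\gtrsim n^{-1/2}$.*

*(c) For every funnel and every $1\le k\le d$,*

$$
\mathrm{KL}_n(k)\asymp n^{-2k/(k+1)},\qquad \mathrm{TV}_n(k)\asymp n^{-k/(k+1)} .
$$

*Moreover, any $\hat q_n\in\mathcal G_k$ with $\mathrm{KL}(\hat q_n\|\pi_n)\le2\,\mathrm{KL}_n(k)$ satisfies $\mathrm{TV}(\hat q_n,\pi_n)\asymp n^{-k/(k+1)}$.*

The proof is in Appendix A.2. We add three remarks.

**(i) An explicit rate-optimal mixture:** Let $C(t)=t_1\,t^\top St$ with $S$ symmetric. Let $z_j,\omega_j$ be the nodes and weights of the $k$-point Gauss–Hermite rule, and put $\tau=n^{-1/(2k+2)}$. For $k\ge2$, the rate is attained by

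$$
\sum_{j=1}^k\omega_j\,\mathcal N\big(\tau z_je_1,\ I-\tau^2e_1e_1^\top+2\tau^kz_jS\big).\tag{7}
$$

Splitting a Gaussian by Gauss–Hermite quadrature is a known device [18]. The last term of the covariance turns this split into skewness.

**(ii) Comparison with Gaussian VI:** For $k=1$, part (c) agrees with the rate in $n$ proved in [10]. Every further component, up to the $d$-th, strictly improves the exponent. Minimizing the KL objective gives the best possible TV rate in each case.

**(iii) Comparison with estimation:** In estimation, solutions of (6) slow down convergence, because they move the parameters without moving the density. Here the same solutions speed it up. They let the means separate at little cost, and separated means produce skewness more cheaply.

### 3.3 Many Components

**Theorem 3.**

*(a) For every posterior, $\mathrm{KL}_n(3d(d+2))\lesssim n^{-2}$. If $s=1$, then $\mathrm{KL}_n(6d+3)\lesssim n^{-2}\log^2n$.*

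*(b) Let $k<1+d(d+3)/12$. For each $C$ there is a proper algebraic subset $\mathcal Z$ of the quartic forms such that $\mathrm{TV}_n(k)\gtrsim1/n$ whenever $D_n\to D\notin\mathcal Z$.*

The proof is in Appendix A.3. By part (a), the range $k\le d$ in Theorem 2(c) is optimal up to a constant factor. Combining part (b) with Theorem 2(a) for $r=\lfloor k/d\rfloor$ gives, for almost every $D$,

$$
n^{-1}\lesssim\mathrm{TV}_n(k)\lesssim n^{-1+d/k}\qquad\text{when }2d\le k<1+d(d+3)/12 .
$$

### 3.4 Proof Sketch

We outline the argument for Theorem 2(c) with $k\ge2$.

**Lower bound.** Since $k\le d$, all component means agree along some direction $u$. The mixture must still reproduce a mixed cumulant $\kappa_3[u,u,v]$ of order $\eta$. It can only do so by correlating the variances along $u$ with the means along $v$. If the means have spread $\tau$, the variances need spread at least of order $\eta/\tau$. This creates a spurious fourth cumulant of order $\eta^2/\tau^2$ along $u$. Increasing $\tau$ reduces that error, but by Lemma 1 a spread $\tau\gg\eta^{1/3}$ costs at least $\tau^{2k}$. The two costs balance at $\tau=\eta^{1/(k+1)}$.

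**Upper bound.** The mixture (7) incurs these two errors and no larger ones. By Proposition 3, this follows from the exactness of Gauss–Hermite quadrature up to degree $2k-1$.

## 4 Discussion

We have found the leading-order KL error of Gaussian mixture VI for every posterior satisfying (A1)–(A3) and every $k$. For funnels, we have found the exact rate for every $k\le d$. Several questions remain open.

First, we have not determined the exact exponent when $k>s\ge2$, or when $k>d$. The first case appears to need a multivariate form of Lemma 1 that accounts for the dimension spanned by the means.

Second, the dimension is fixed here. Our bounds do not track the dependence on $d$ as those of [10] do for one Gaussian.

Finally, our results concern the optimum of the variational objective. We do not analyze whether gradient methods reach it.

## A Proofs of Main Results

We use Gauss quadrature in the following classical form (see [12]). If $m_0,\dots,m_{2r-1}$ are real numbers and the matrix $(m_{i+j})_{0\le i,j<r}$ is positive definite, then they are the moments of a measure with $r$ real atoms and positive weights.

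### A.1 Proof of Theorem 1

Put $e=\max\{d-k+1,0\}$.

**Step 1: Upper bound.** Let $U$ attain the minimum in (5), and set $G=C-C\circ\Pi_U$. If $k=1$, then $G=0$, and we take $f_1=0$.

Otherwise, rotate so that $U^\perp$ is spanned by the first $w=d-e\le k-1$ coordinates. Let $\xi$ be uniform on the $w+1$ vertices of a regular simplex in $U^\perp$, normalized so that $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\Pi_{U^\perp}$. The cubic $G(t)-\frac16\mathbb E(\xi^\top t)^3$ vanishes on $U$, so it equals $\sum_{i\le w}t_iQ_i(t)$ for some quadratic forms $Q_i$. Define

$$
f_\xi(\tau,t)=\tau\,\xi^\top t+\tau^2\sum_{i\le w}\Big(\xi_iQ_i(t)-\frac12t_i^2\Big).
$$

In $\mathbb Ee^{f_\xi}$, the coefficients of $\tau$ and $\tau^2$ vanish. The coefficient of $\tau^3$ is $\sum_it_iQ_i+\frac16\mathbb E(\xi^\top t)^3=G$.

In both cases, (4) holds with $m=3$ and $N=4$. Proposition 3 and (A3) give

$$
\sqrt{2\,\mathrm{KL}_n(k)}\le(1+o(1))\,\eta\,\|C\circ\Pi_U\|+O(\eta^{4/3}).
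$$

This is the upper bound in (5). The minimum in (5) is zero if and only if $k\ge s+1$, and in that case the display gives $\mathrm{KL}_n(k)\lesssim n^{-4/3}$.

**Step 2: A symmetric marginal.** For the lower bound we may assume $e\ge1$. Choose $q_n\in\mathcal G_k$ with $\mathrm{KL}(q_n\|\pi_n)\le\mathrm{KL}_n(k)+n^{-2}$. Let $O_n$ be a $d\times e$ matrix whose columns are orthonormal and orthogonal to all differences of component means. Pass to a subsequence that attains $\liminf n\,\mathrm{KL}_n(k)$ and along which $O_n\to O$.

Under $q_n$, the vector $O_n^\top x$ is a mixture of Gaussians with one common mean $y_n$. Its law is therefore symmetric about $y_n$. By Step 1, Pinsker's inequality and (1), this law is within $O(\eta)$ of $\mathcal N(0,I_e)$ in TV. By symmetry, it is equally close to $\mathcal N(2y_n,I_e)$. Hence $|y_n|=O(\eta)$.

**Step 3: An odd test function.** Let $Y\sim\mathcal N(0,I_e)$, and let $g\in C_c^\infty(\mathbb R^e)$ be odd with $\mathbb E\nabla g(Y)=0$. Put $F(x)=-\eta\,g(O_n^\top x-y_n)$, so that $\mathbb E_{q_n}F=0$. The Donsker–Varadhan inequality and $\log z\le z-1$ yield

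$$
\mathrm{KL}(q_n\|\pi_n)\ge-\log\mathbb E_{\pi_n}e^F\ge-\mathbb E_{\pi_n}F-\tfrac12\mathbb E_{\pi_n}F^2-O(\eta^3).
$$

By Proposition 1, $\pi_n=\phi\,(1+\eta\mathsf HC_n)+O(\eta^2)$ in $L^1$. Under $\phi$, the conditional expectation of $\mathsf HC_n$ given $O_n^\top x=y$ is $\mathsf H(C_n\circ O_n)(y)$. A Taylor expansion gives $\mathbb Eg(Y-y_n)=O(\eta^2)$. With $P=\mathsf H(C\circ O)$, we obtain

$$
n\,\mathrm{KL}(q_n\|\pi_n)\ge\mathbb E[P(Y)g(Y)]-\tfrac12\mathbb Eg(Y)^2-o(1).
$$

The polynomial $P$ is odd and orthogonal to linear functions, so it is an $L^2$ limit of admissible functions $g$. Indeed, multiply $P$ by a wide radial cutoff, and then subtract small multiples of fixed radial cutoffs of the coordinate functions to make $\mathbb E\nabla g(Y)=\mathbb E[Yg(Y)]$ vanish. Letting $g\to P$ gives

$$
\liminf n\,\mathrm{KL}_n(k)\ge\tfrac12\|C\circ O\|^2=\tfrac12\|C\circ\Pi_{U'}\|^2,
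$$

where $U'$ is the range of $O$. This proves (5).

**Step 4: Total variation.** Let $k\le s$. By compactness, there is $c_0>0$ such that every $e$-dimensional subspace contains a unit vector $u$ with $|\nabla^3C[u,u,u]|\ge c_0$. Given $q\in\mathcal G_k$, choose such a $u$ orthogonal to the differences of the means of $\tilde q$. The law of $u^\top x$ under $\tilde q$ is symmetric, so $\kappa_3(\tilde q)[u,u,u]=0$. Now (2) gives $\mathrm{TV}(q,\pi_n)\gtrsim\eta$. The matching upper bound follows from Step 1. ∎

### A.2 Proof of Theorem 2

**Step 1: Construction.** Let $z_j,\omega_j$, $j\le r$, be the Gauss quadrature of $\mathcal N(0,1)$, so that

$$
\sum_{j=1}^r\omega_je^{z_jy}=e^{y^2/2}+O(y^{2r}).
$$

For a linear form $L$ and a quadratic form $Q$, substitute $y=\tau L+\tau^rQ$. As power series in $\tau$,

$$
\begin{aligned}
\sum_{j=1}^r\omega_j\exp\Big(z_j(\tau L+\tau^rQ)-\tfrac12\tau^2L^2\Big)
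&=\exp\Big(\tau^{r+1}LQ+\tfrac12\tau^{2r}Q^2\Big)+O(\tau^{2r})\\
&=1+\tau^{r+1}LQ+O(\tau^{2r}).
\end{aligned}
$$

Write $C=\frac1s\sum_{i=1}^sL_iQ_i$ and average these identities over $i$. This gives (4) with $rs$ components, $G=C$, $m=r+1$ and $N=2r$. By Proposition 3 and (A3),

$$
\sqrt{\mathrm{KL}_n(rs)}\lesssim\eta^2\log n+\eta^{2r/(r+1)}\lesssim n^{-r/(r+1)}.
$$

This proves (a).

**Step 2: Two cumulant identities.** Assume that $C$ is nonsingular and $k\le d$. Let $q\in\mathcal G_k$, and write $\tilde q=\sum_jp_j\,\mathcal N(\mu_j,\Sigma_j)$. Let $J$ be a random index with law $(p_j)$, and abbreviate $\kappa_r=\kappa_r(\tilde q)$.

The differences $\mu_i-\mu_j$ span at most $k-1<d$ dimensions, so some unit vector $u$ is orthogonal to all of them. Since $\nabla^3C[u,u,\cdot]=2\nabla C(u)$, there is a unit vector $v$ with

$$
\nabla^3C[u,u,v]\ge c_0:=2\min_{|u'|=1}|\nabla C(u')|>0.\tag{8}
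$$

After centering $\tilde q$, the variable $u^\top x$ has mean zero in every component. Conditioning on $J$ therefore gives

$$
\kappa_3[u,u,v]=\mathrm{Cov}(u^\top\Sigma_Ju,\ v^\top\mu_J),\qquad\kappa_4[u,u,u,u]=3\,\mathrm{Var}(u^\top\Sigma_Ju).\tag{9}
$$

By the Cauchy–Schwarz inequality,

$$
3\,\kappa_3[u,u,v]^2\le\kappa_4[u,u,u,u]\cdot\mathrm{Var}(v^\top\mu_J).\tag{10}
$$

If the components of $q$ share one covariance, so do those of $\tilde q$. Then (9) gives $\kappa_3[u,u,v]=0$, and (2) and (8) give $\mathrm{TV}(q,\pi_n)\gtrsim\eta$. This proves the second claim of (b), and also the first claim for $k=1$.

**Step 3: Balancing the two errors.** Let $k\ge2$ and fix $c\in(0,1]$. Suppose that

$$
\mathrm{TV}(q,\pi_n)\le\varepsilon_n:=c\,\eta^{2k/(k+1)}.
$$

We have $\varepsilon_n=o(\eta)$, and $\eta^2\le\varepsilon_n$ for large $n$. By (2) and (8), with $A$ independent of $c$,

$$
\kappa_3[u,u,v]\ge\frac{c_0\eta}{16},\qquad|\kappa_3|\le A\eta,\qquad|\kappa_r|\le A\varepsilon_n\quad(4\le r\le2k).
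$$

Apply Lemma 1 to the law of $v^\top x$ under $\tilde q$. Since $k\ge2$,

$$
\mathrm{Var}(v^\top\mu_J)\le A\max\{\eta^{2/3},\varepsilon_n^{1/k}\}\le A\eta^{2/(k+1)}.
$$

Substituting into (10) gives

$$
c_0^2\eta^2\le A\,\varepsilon_n\,\eta^{2/(k+1)}=Ac\,\eta^2.
$$

This is false for small enough $c$. For that $c$ and all large $n$, no $q\in\mathcal G_k$ is within $\varepsilon_n$ of $\pi_n$. This proves (b).

Part (c) follows from (a), (b) and Pinsker's inequality, with Theorem 1 supplying the upper bound when $k=1$. ∎

### A.3 Proof of Theorem 3

**Step 1: Sums of cubes.** The derivatives of $e^{y^2/2+y^3/6}$ at zero, of orders $0$ to $5$, are $1,0,1,1,3,10$. Their $3\times3$ Hankel matrix has leading minors $1,1,1$. Gauss quadrature gives three nodes $z_j$ and positive weights $\omega_j$ with these moments. Hence, for every linear form $L$,

$$
\sum_{j=1}^3\omega_j\exp\Big(\tau z_jL-\tfrac12\tau^2L^2\Big)=1+\tfrac16\tau^3L^3+O(\tau^6).
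$$

Real scalars can be absorbed into cubes. By averaging, any $G$ that is a sum of $R$ cubes satisfies (4) with $3R$ components, $m=3$ and $N=6$.

Let $Q$ be a quadratic form in $e$ variables. Diagonalizing $Q$ and using

$$
6LM^2=(L+M)^3+(L-M)^3-2L^3
$$

writes $LQ$ as a sum of $2e+1$ cubes. If $s=1$, we take $G=C$ and $R=2d+1$. In general, we take $G=C_n=\sum_{i=1}^dt_iQ_i(t_i,\dots,t_d)$. This is a sum of $\sum_{e=1}^d(2e+1)=d(d+2)$ cubes with bounded coefficients. Proposition 3 and (A3) give both claims of (a).

**Step 2: Counting parameters.** The fourth cumulant of $\sum_{j\le k}p_j\,\mathcal N(\mu_j,\Sigma_j)$ is a polynomial in the $(k-1)\binom{d+2}2$ real variables

$$
(p_j,\ \mu_j-\mu_k,\ \Sigma_j-\Sigma_k)_{j<k}.
$$

The condition on $k$ says that this number is less than $\binom{d+3}4$, the dimension of the space of symmetric $4$-tensors. So some nonzero polynomial $P$ vanishes on the fourth cumulants of all members of $\mathcal G_k$. Since $\mathcal G_k$ is closed under dilations, $P$ also vanishes on their positive multiples. Define

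$$
\mathcal Z=\big\{D:\ P\big(\nabla^4(D+\Psi(C))/16\big)=0\big\}.
$$

Suppose that $n\,\mathrm{TV}(q_n,\pi_n)\to0$ along a subsequence, with $q_n\in\mathcal G_k$. By (3), $n\,\kappa_4(\tilde q_n)\to\nabla^4(D+\Psi(C))/16$. Hence $D\in\mathcal Z$, which proves (b). ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

The density $\pi_n$ is proportional to $\exp(-nw_n(\eta x+\eta^2\nu_n))$. Note that $\mathsf HC_n=C_n-\nu_n^\top x$. On $\Omega_n$, Taylor's theorem and (A1) show that the exponent equals

$$
-\tfrac12|x|^2+\eta\,\mathsf HC_n+\eta^2\big(D_n+\nu_n^\top\nabla C_n-\tfrac12|\nu_n|^2\big)+O\big(\eta^3(1+|x|^5)\big).
$$

The terms after the first tend to zero uniformly on $\Omega_n$, so their exponential can be expanded to second order, with remainder $O(\eta^3(1+|x|^9))$.

By (A1), there is $\delta>0$ with $w_n(z)\ge|z|^2/4$ for $|z|\le\delta$. By (A2), the unnormalized mass outside $\Omega_n$ is at most

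$$
\int_{\Omega_n^c}e^{-|x+\eta\nu_n|^2/4}dx+n^{d/2}e^{-cn}=O(n^{-3}).
$$

Since $\int\phi\,\mathsf HC_n=0$, the normalizing constant is $(2\pi)^{d/2}(1+O(\eta^2))$. Dividing by it gives (1) and the tail bound. The bound on $\log(1/\pi_n)$ follows from the growth condition in (A1). ∎

### B.2 Proof of Proposition 2

Put $P_1=\mathsf HC_n$, $P_2=D_n+R_n+c_n$ and $g_n=\phi\,(1+\eta P_1+\eta^2P_2)$. By Proposition 1, $\|q-g_n\|_1\le2\varepsilon+O(\eta^3)$.

The cumulants of $\tilde q$ up to order $R$ are rational functions of the integrals $\int x^\alpha e^{-|x|^2/2}q$, $|\alpha|\le R$. These rational functions are smooth near the values taken at $q=\phi$. Each function $x^\alpha e^{-|x|^2/2}$ is bounded. So, for small $\varepsilon_0$ and large $n$, replacing $q$ by the signed density $g_n$ changes the cumulants by $O(\varepsilon+\eta^3)$.

For $g_n$, the cumulants are the derivatives at $t=0$ of

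$$
\log\int e^{t^\top x-|x|^2/2}g_n(x)\,dx=\text{const}+\frac{|t|^2}4+\log\big(1+\eta\bar P_1(t)+\eta^2\bar P_2(t)\big),
$$

where $\bar P(t)=\mathbb EP(t/2+Z/\sqrt2)$ with $Z\sim\mathcal N(0,I_d)$. Coefficientwise, the last logarithm is

$$
\eta\bar P_1+\eta^2\big(\bar P_2-\tfrac12\bar P_1^2\big)+O(\eta^3).
$$

The polynomial $\bar P_1$ has degree three and leading form $C_n/8$, which gives (2). The quartic part of $\bar P_2-\frac12\bar P_1^2$ is $D_n/16$ plus a quartic form whose coefficients are polynomials in those of $C_n$. Calling the latter $\Psi(C_n)/16$ gives (3). ∎

### B.3 Proof of Proposition 3

Let $M_\tau(t)$ be the left side of (4). Choose $\tau_0>0$ so that $|f_j(\tau,t)|\le1+|t|^2/4$ for all complex $|\tau|\le\tau_0$ and all $t\in\mathbb C^d$. Cauchy's estimates in $\tau$ give

$$
|M_\tau(t)-1-\tau^mG(t)|\le A\tau^Ne^{|t|^2/4}\qquad(0\le\tau\le\tau_0/2).
$$

For an entire function $F$ we have $\|F\|^2=\mathbb E|F(\zeta)|^2$, where $\zeta$ has density proportional to $e^{-|t|^2}$ on $\mathbb C^d$. This is because the monomials are orthogonal under this law, with squared norms $\alpha!$. Hence $\|M_\tau-1-\tau^mG\|\le A\tau^N$.

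For large $n$ we have $q_n/\phi\in L^2(\phi)$. Since $\int e^{t^\top x-|t|^2/2}q_n(x)\,dx=M_\tau(t)$, the generating function of the Hermite polynomials gives $q_n/\phi=\mathsf HM_\tau$. Combining this with (1),

$$
\Big(\int_{\Omega_n}\frac{(q_n-\pi_n)^2}\phi\Big)^{1/2}\le\eta\,\|G-C_n\|+O(\eta^{N/m}+\eta^2).\tag{11}
$$

Write $\mathrm{KL}(q_n\|\pi_n)=\int\big(q_n\log(q_n/\pi_n)-q_n+\pi_n\big)$. On $\Omega_n$, both $q_n/\phi$ and $\pi_n/\phi$ tend to one uniformly. There the integrand equals $(\frac12+o(1))(q_n-\pi_n)^2/\phi$.

Outside $\Omega_n$ we use $q_n\le Ae^{-|x|^2/4}$ and Proposition 1. The integral over this region is at most

$$
An\int_{\Omega_n^c}e^{-|x|^2/4+A|x|^2/n}dx+\pi_n(\Omega_n^c)=O(n^{-3}).
$$

Together with (11), this proves the claim. All the estimates are uniform over $f_j$ and $G$ with bounded degrees and coefficients. ∎

### B.4 Proof of Proposition 4

Write $z'=(z_2,\dots,z_d)$, and likewise for $t'$.

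**(a)** Let $\gamma=\log\sigma$ and let $b$ be the coefficient vector. Let $\hat b$ be the least squares estimate, $\hat\sigma^2$ the mean squared residual, and $\Gamma$ the Gram matrix of the design divided by $n$. Then

$$
\Phi_n(\gamma,b)=\gamma+\tfrac12e^{-2\gamma}\big(\hat\sigma^2+(b-\hat b)^\top\Gamma(b-\hat b)\big),\qquad J_n=\mathrm{diag}(2,\Gamma/\hat\sigma^2).
$$

It follows that

$$
w_n(z)=w(z):=\frac{z_1}{\sqrt2}+\frac12e^{-\sqrt2z_1}(1+|z'|^2)-\frac12,
$$

which depends on neither $n$ nor the data. So (A1) and (A3) hold, with $C(t)=t_1(t_1^2+3|t'|^2)/(3\sqrt2)$.

The function $w$ is positive away from the origin and has compact sublevel sets. Integrating first over $z'$ shows that $\int e^{-dw}<\infty$. Thus (A2) follows from

$$
\int_{|z|>\delta}e^{-nw}\le\exp\Big(-(n-d)\inf_{|z|>\delta}w\Big)\int e^{-dw}.
$$

**(b)** Let $\psi(y)=\log(1+e^y)$. Up to a quadratic prior term with coefficients of order $1/n$,

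$$
\Phi_n(\theta)=\frac1n\sum_{i=1}^n\big(\psi(X_i^\top\theta)-Y_iX_i^\top\theta\big).
$$

This function is convex. Its derivatives of orders two to five are bounded on $\mathbb R^d$ by $A(1+n^{-1}\sum_i|X_i|^5)$, which is almost surely bounded in $n$.

By the law of the iterated logarithm, the first three derivatives at the true parameter $\theta_0$ are within $O(\sqrt{\log\log n/n})$ of their population values. The population gradient at $\theta_0$ is zero and the population Hessian is positive definite. By convexity, $\hat\theta_n-\theta_0$ is of the same order. This gives (A1) and the convergence in (A3). Convexity also gives $w_n(z)\ge\delta|z|/4$ for $|z|\ge\delta$ and all small $\delta$, which implies (A2).

Rotate so that $\theta_0=\lambda e_1$ with $\lambda>0$, and let $Z\sim\mathcal N(0,1)$. The population Hessian is diagonal, with equal entries in positions $2,\dots,d$. The population third derivative in direction $t$ is

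$$
\mathbb E[\psi'''(\lambda Z)Z^3]\,t_1^3+3\,\mathbb E[\psi'''(\lambda Z)Z]\,t_1|t'|^2.
$$

Both expectations are negative, because $y\,\psi'''(y)<0$ for $y\ne0$. Hence $C$ has the stated form. ∎

### B.5 Proof of Lemma 1

For triples $(p_j,a_j,b_j)$, put

$$
\rho_j=|a_j|+|b_j|^{1/2},\qquad S_r=\sum_jp_j\,h_r(a_j,b_j).
$$

We use the facts $h_r(\lambda a,\lambda^2b)=\lambda^rh_r(a,b)$ and $|h_r(a_j,b_j)|\le A\rho_j^r$, where $A$ depends only on $r$.

We first bound the length of a run of zeros in the sequence $(S_r)$. The case $m=1$ below is the nonexistence statement for (6), for which see [19]. We need runs that start at any index. The proof adapts the heat-flow zero counting of Kalai, Moitra and Valiant [8].

**Lemma 2.** *Let $\ell,m\ge1$. If $p_j>0$ and $\rho_j>0$ for $j=1,\dots,\ell$, then $S_m,\dots,S_{m+2\ell-1}$ are not all zero.*

*Proof.* Say that a finite signed measure on $\mathbb R$ has at most $N$ sign changes if $\mathbb R$ can be cut into at most $N+1$ intervals, single points allowed, on each of which the measure has one sign. We use three facts.

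- Convolution with a Gaussian does not increase the number of sign changes. This is the variation diminishing property [9].
- Adding one point mass increases the number by at most two.
- A bound on the number passes to pointwise limits of continuous densities, if the limit is continuous.

Suppose that the lemma fails. Then

$$
M(t):=\sum_jp_je^{a_jt+b_jt^2/2}=P(t)+O(t^{m+2\ell})
$$

for a polynomial $P$ of degree $e\le m-1$, with $P(0)>0$.

We claim that $M\ne P$. Otherwise no term of the positive sum $M$ could grow exponentially on $\mathbb R$. Since $\rho_j>0$, this forces all $b_j<0$. Then $M$ tends to zero at infinity, which a nonzero polynomial cannot do.

Let $\varphi_\sigma$ be the centered Gaussian density of variance $\sigma$. Fix $\sigma>\max_j|b_j|$ and define

$$
f(x)=\sum_jp_j\,\varphi_{\sigma+b_j}(x-a_j)-P(-\partial_x)\varphi_\sigma(x).
$$

Then $\int e^{tx}f(x)\,dx=e^{\sigma t^2/2}(M(t)-P(t))$. So $f$ is nonzero and orthogonal to all polynomials of degree less than $m+2\ell$. It therefore has at least $m+2\ell$ sign changes.

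We now show that it has fewer. For $\epsilon>0$, expand

$$
P\Big(\frac{e^{\epsilon t}-1}\epsilon\Big)=\sum_{i=0}^e\gamma_ie^{i\epsilon t}.
$$

For small $\epsilon$ the leading term of $P$ dominates, so the $\gamma_i$ alternate in sign. Let $f_\epsilon$ be $f$ with $P(-\partial_x)\varphi_\sigma(x)$ replaced by $\sum_i\gamma_i\varphi_\sigma(x-i\epsilon)$. Then $f_\epsilon\to f$ pointwise.

We can build $f_\epsilon$ from the zero measure as follows. Go through its distinct variances in decreasing order. At each one, add the corresponding point masses, and then convolve with a Gaussian whose variance is the gap to the next one. After the last, convolve with a Gaussian of the smallest variance. Consider the measure just after all the masses of variance $\sigma$ have been added.

*Case 1: some $b_j\ge0$.* The measure is a nonnegative measure plus at most $\lceil m/2\rceil$ negative atoms, so it has at most $m+1$ sign changes. At most $\ell-1$ point masses remain to be added.

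*Case 2: all $b_j<0$.* The measure consists of at most $m$ atoms, so it has at most $m-1$ sign changes. There remain $\ell$ point masses to be added.

In both cases $f_\epsilon$ has at most $m+2\ell-1$ sign changes. The same then holds for $f$, a contradiction. ∎

The next lemma is an analogue, for the polynomials $h_r$, of Turán's first power sum theorem [17]. Normalizing a sequence of counterexamples to extract a solution of a polynomial system is a technique from [5, 15]. We combine it with an induction that controls components escaping to infinity.

**Lemma 3.** *For all $\ell,m\ge1$ there is $A_{\ell,m}<\infty$ such that, whenever $p_j\ge0$ and $\rho_j\ge1$ for $j=1,\dots,\ell$,*

$$
\sum_{j=1}^\ell p_j\rho_j^m\le A_{\ell,m}\max_{m\le r<m+2\ell}|S_r| .
$$

*Proof.* We use strong induction on $\ell$, for all $m$ at once. If the claim fails, there is a sequence of configurations with $\sum_jp_j\rho_j^m=1$ and $S_r\to0$ for $m\le r<m+2\ell$.

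Put $\lambda=\min_j\rho_j\ge1$, and replace each $(p_j,a_j,b_j)$ by $(\lambda^mp_j,a_j/\lambda,b_j/\lambda^2)$. This preserves $\sum_jp_j\rho_j^m$ and multiplies $S_r$ by $\lambda^{m-r}\le1$. So we may assume $\min_j\rho_j=1$, and hence $p_j\le1$.

Along a subsequence, the indices split into a set $\mathcal I$ on which $(p_j,a_j,b_j)$ converges and a set $\mathcal J$ on which $\rho_j\to\infty$. We have $\ell_0:=|\mathcal I|\ge1$. Put $m'=m+2\ell_0$.

The contribution of $\mathcal I$ to each $S_r$ is bounded. So the contribution of $\mathcal J$ is bounded for

$$
m'\le r<m'+2|\mathcal J|=m+2\ell .
$$

The induction hypothesis gives $\sum_{j\in\mathcal J}p_j\rho_j^{m'}=O(1)$, which is trivial if $\mathcal J$ is empty. Since $\rho_j\to\infty$ on $\mathcal J$, it follows that $\sum_{j\in\mathcal J}p_j\rho_j^r\to0$ for every $r<m'$.

The limiting configuration on $\mathcal I$ therefore satisfies $\sum_{j\in\mathcal I}p_j\rho_j^m=1$, and $S_r=0$ for $m\le r<m+2\ell_0$. After discarding zero weights, this contradicts Lemma 2. ∎

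*Proof of Lemma 1.* Let $X$ have the given mixture law, and take any $\lambda>\max_{3\le r\le2k}|\kappa_r|^{1/r}$. Replace $X$ by $X/\lambda$, so that $|\kappa_r|\le1$ for $3\le r\le2k$. Put $a_j=\mu_j-\mathbb EX$ and $b_j=\sigma_j^2-\mathrm{Var}X$. Near $t=0$,

$$
\sum_jp_je^{a_jt+b_jt^2/2}=\exp\Big(\sum_{r\ge3}\kappa_r\frac{t^r}{r!}\Big).
$$

Hence $|S_r|\le K$ for $1\le r\le2k$, where $K$ depends only on $k$.

Let $R=1+A_{k,1}K$ and $\mathcal J=\{j:\rho_j\ge R\}$. If $\mathcal J$ contained all $k$ indices, Lemma 3 with $m=1$ would give $R\le\sum_jp_j\rho_j\le A_{k,1}K$, which is false. So $|\mathcal J|\le k-1$.

The indices outside $\mathcal J$ contribute at most $AR^r$ to $|S_r|$. So the contribution of $\mathcal J$ to $S_r$ is bounded in terms of $k$ for all $1\le r\le2k$. If $\mathcal J$ is nonempty, apply Lemma 3 to it with $m=2$. This uses only orders $r\le2|\mathcal J|+1\le2k-1$, so $\sum_{j\in\mathcal J}p_j\rho_j^2$ is bounded in terms of $k$. Therefore

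$$
\sum_jp_ja_j^2\le R^2+\sum_{j\in\mathcal J}p_j\rho_j^2\le A_k .
$$

Undoing the scaling gives the bound $A_k\lambda^2$. Letting $\lambda$ decrease to $\max_{3\le r\le2k}|\kappa_r|^{1/r}$ completes the proof. ∎
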